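# Quadratically Many Classical Samples from a Single Qsample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent classical samples can be drawn from one copy of a qsample that must be returned intact. For a random variable with $n$ values, drawing $m$ samples with small constant error takes $\Theta(\sqrt{mn})$ reflections through the state. The upper bound has no logarithmic factor and does not depend on the size of the state space. Once $m\gg n$, each sample costs less than one reflection. More generally, $T$ reflections yield $\Theta(1/\sum_x\min\{p_x,T^{-2}\})$ samples of a distribution $p$. One algorithm attains this rate without knowing $p$, and the rate is locally optimal at every $p$ that is not essentially a point mass.

As a consequence, every classical statistical procedure on a bounded alphabet admits a nondestructive quadratic speed-up that approximately preserves its entire output distribution. Our algorithm combines a quantum counter, which naturally detects the *squares* of the probabilities, with a classical feedback rule that takes their square roots exactly.

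## 1 Introduction

Quantum simulated annealing stores a distribution $\pi$ on a large state space $\Omega$ as a *qsample* $|\pi\rangle=\sum_\omega\sqrt{\pi(\omega)}|\omega\rangle$. Preparing this state takes a full pass through a cooling schedule, whereas a quantum walk can reflect through it at much lower cost [MNRS11]. It therefore pays to keep one copy and learn about $\pi$ from reflections alone.

Cornelissen and Hamoudi [CH23] built their partition function algorithm on such *nondestructive* subroutines. Their coin flip draws one Bernoulli sample with $O(1)$ expected reflections. They note that they have no counterpart for general random variables, and they work around its absence. Their main tool is an estimator that uses about $\sqrt m$ reflections to imitate two features of an average of $m$ samples: its lack of bias and its small variance.

We ask whether one can produce *the $m$ samples themselves* at this price. Unbiasedness, tail bounds and all other guarantees of classical statistics would then carry over at once.

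There are two evident approaches for a variable with $n$ values. The first measures a value $x$ and repairs the state by amplitude amplification, in the spirit of state restoration [FGH+10]. This costs $O(\sum_x\sqrt{p_x})=O(\sqrt n)$ expected reflections per sample. The second learns the distribution and samples from the estimate. It needs accuracy $O(1/\sqrt m)$, which costs $\widetilde\Omega(n\sqrt m)$ [vA21]. We show that the two square roots can be obtained together.

### 1.1 Contributions

We are given one copy of a state $\psi$, the controlled reflection $I-2|\psi\rangle\langle\psi|$, and a known projective measurement $\Pi_1,\dots,\Pi_n$. We write $p_x=\|\Pi_x\psi\|^2$. For a qsample and a random variable $X:\Omega\to[n]$, the projector $\Pi_x$ selects $X^{-1}(x)$, and $p$ is the law of $X$.

An algorithm *draws $m$ samples with error $\eta$* if its output and its state register are jointly within trace distance $\eta$ of $p^{\otimes m}\otimes|\psi\rangle\langle\psi|$. We count reflections, and we treat real arithmetic and known rotations as exact. The number of other operations is polynomial in $n$, $m$ and the reflection budget, and we do not optimize it.

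The answer is governed by
$$W_p(T)=\sum_x\min\{p_x,\,T^{-2}\}.$$

**Theorems 3.2 and 4.2 (Informal).** *With $T$ reflections and small constant error, one can draw $\lfloor c/W_p(T)\rfloor$ samples, for a universal $c>0$. If $\max_xp_x\le1-T^{-2}$, no algorithm draws more than $O(1/W_p(T))$ samples, even when promised a distribution close to $p$. In particular, the worst-case cost of $m$ samples is $\Theta(\sqrt{mn})$ for all $m\ge1$ and $n\ge2$.*

| Method | Reflections for $m$ samples |
|---|---|
| Repeated coin flips, $n=2$ only [MW05, CH23] | $O(m)$ |
| Measure and restore | $O(m\sqrt n)$ |
| Learn, then sample from the estimate | $\widetilde\Omega(n\sqrt m)$ |
| **This work** | $\Theta(\sqrt{mn})$ |

*Table 1: The cost of nondestructive sampling. Tildes hide polylogarithmic factors.*

The error can be reduced to $\eta$ with a polylogarithmic overhead in expected cost (Theorem A.2). It cannot be removed, since exact sampling requires $\Omega(m)$ reflections even for a coin (Proposition 4.3).

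**Related work.** Van Apeldoorn [vA21] learns a distribution from a preparation circuit, and Wada and Yoshioka [WY26] learn one from ground-state copies that are returned afterwards. Both output estimates, and our theorem recovers the learning rate $n/\varepsilon$ without logarithms. Hamoudi [Ham22] obtains a bound of the form $\sqrt{mn}$ for preparing $m\le n$ copies of a state, in a different model where an oracle lists its entries.

Gate superreplication [DSS15, CYH15] turns $T$ uses of an unknown gate of fixed dimension into almost $T^2$ parallel uses on most inputs. It is the closest precedent for our quadratic yield. In contrast, $m$ classical samples can only be amplified to $m+O(m/\sqrt n)$ [AGSV20].

### 1.2 Proof overview

**Poisson counting (Section 2).** We attach weakly coupled probes to every symbol and drive them all with the same reflections, as in gradient estimation [Jor05, GAW19, vA21]. Given *exposures* $c_x$, this returns independent Poisson counts of means $c_xp_x^2$, at a cost of about $\sqrt{\sum_xc_xp_x}$. The square arises because the amplitude of a probe responds linearly to $p_x$. The amplified uncomputation lemma of [CH23] shows the same effect.

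**Taking square roots (Section 3).** The choice $c_x=m/p_x$ would give the desired counts at cost $\sqrt{mn}$. However, $p_x$ is unknown, and substituting an estimate distorts the law. We use feedback instead. At time $t$, a symbol that has appeared $k$ times is exposed at rate $t/S$, where $S$ is a running sum of $k+1$ squared Gaussians. Its count at time $t$ turns out to be exactly Poisson with mean $tp_x$, whatever $p_x$ is. The exposures need updating only when $t$ doubles, so the costs form a geometric series.

**Lower bound (Section 4).** When $\Omega$ is large, the state of any algorithm stays close to a fixed *linear* function of $\psi$. If the algorithm returns $\psi$, its output barely responds to a random perturbation of each $\sqrt{p_x}$ by much less than $1/T$. The law of $m$ true samples does respond once $mW_p(T)$ is large.

## 2 Nondestructive quantum subroutines

### 2.1 Mean-to-phase conversion

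Let $f:[n]\to[-F,F]$ have mean $\mu$ and variance $\sigma^2$ under $p$, and set $\hat f=\sum_xf_x\Pi_x$. We wish to multiply $\psi$ by $e^{i\mu}$ at a cost that depends only on $\sigma$. Conversions with logarithmic overhead appear in [GAW19, CHJ22]. Our variant borrows the alternation of a reflection with a Cayley transform from [KO23], and its analysis is inspired by the catalysts of [BJY24].

We use a clock register whose basis is the grid $\frac1\ell\mathbb Z\cap[-2,3)$, viewed cyclically, with $\ell=\lceil(2+F)K\rceil^4$. For a scalar or vector function $u$ supported in $[-1,2]$, write
$$[u]=\ell^{-1/2}\sum_s|s\rangle\,u(s).$$
The central difference $(\partial u)(s)=\frac\ell2\big(u(s+\frac1\ell)-u(s-\frac1\ell)\big)$ is skew-Hermitian on the grid, so
$$C=(I-\partial/K)(I+\partial/K)^{-1}$$
is unitary. Let $\alpha(s)=\sin^4(\pi s)$ on $[-1,0]$ and $\alpha(s)=0$ elsewhere. Set $\alpha_k(s)=\alpha(s-2k/K)$, and let $\bar s$ be the point of $[0,1]$ nearest to $s$.

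> **Algorithm 1: $\mathrm{Phase}(f,K)$.**
> 1. Prepare the clock in the state proportional to $[\alpha_0+\alpha_0'/K]$.
> 2. Repeat $K$ times: apply $R=\sum_s|s\rangle\langle s|\otimes e^{-i\bar s\hat f}(2|\psi\rangle\langle\psi|-I)e^{i\bar s\hat f}$, then apply $C$ to the clock.
> 3. Apply $e^{i\hat f}$, shift the clock by $-2$, and undo step 1.

**Lemma 2.1 (Mean-to-phase conversion).** *Algorithm 1 uses $K$ reflections and maps $|0\rangle\psi$ to a vector within distance $O(\sigma/K+1/K^2)$ of $e^{i\mu}|0\rangle\psi$.*

*Proof.* Let $\psi_s=e^{i\bar s(\mu-\hat f)}\psi$. Its right derivative $\dot\psi_s$ equals $i(\mu-\hat f)\psi_s$ on $[0,1)$ and vanishes elsewhere. Hence $\dot\psi_s\perp\psi_s$ and $\|\dot\psi_s\|\le\sigma$. At clock value $s$, the operator $R$ acts as $2|\psi_s\rangle\langle\psi_s|-I$, so it fixes $\psi_s$ and negates $\dot\psi_s$.

Define $u_k(s)=\alpha_k(s)\psi_s$ and
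$$\Phi_k=\big[(\alpha_k+\alpha_k'/K)\psi_s-\alpha_k\dot\psi_s/K\big].$$
Then $R\Phi_k=[u_k+u_k'/K]$.

Let $r_k=[u_k']-\partial[u_k]$. By Taylor's theorem, the central difference has error $O((1+F)^2/\ell)$ at every grid point other than $0$ and $1$. At those two points its error is $O(1+F)$. Thus $\|r_k\|=O((1+F)^2/\sqrt\ell)=O(K^{-2})$. Since $C(I+\partial/K)=I-\partial/K$, we get
$$CR\Phi_k=[u_k-u_k'/K]+(I+C)r_k/K .$$
Moreover,
$$[u_k-u_k'/K]-\Phi_{k+1}=\Big[\Big(\alpha_k-\alpha_{k+1}-\frac{\alpha_k'+\alpha_{k+1}'}K\Big)\psi_s\Big]+\Big[\frac{\alpha_{k+1}-\alpha_k}K\,\dot\psi_s\Big].$$
The first coefficient is the error of the trapezoid rule for $\alpha'$ on an interval of length $2/K$. It is $O(K^{-3})$ because $\alpha'''$ is bounded. The second coefficient is $O(K^{-2})$. Summing over $k$ gives
$$\|(CR)^K\Phi_0-\Phi_K\|=O(K^{-2}+\sigma/K).$$

The functions $\alpha_0$ and $\alpha_K$ vanish on $[0,1]$. Therefore $\Phi_0=[\alpha_0+\alpha_0'/K]\otimes\psi$, and $\Phi_K$ is the same clock vector shifted by $2$, tensored with $e^{i\mu}e^{-i\hat f}\psi$. Finally, $\|\Phi_0\|=\Omega(1)$, since $\alpha\ge1/4$ and $\alpha'\ge0$ on $[-3/4,-1/2]$. Normalizing and applying step 3 proves the claim. ∎

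For fixed $F$, only the phase gates depend on $f$. The same $K$ reflections thus serve a superposition of different functions $f$.

### 2.2 Poisson counting

> **Algorithm 2: $\mathrm{Count}(c,K)$, for $c\in[0,\infty)^n$.**
> 1. Set $B=\lceil K^2(1+\max_xc_x)^2\rceil$. Prepare $nB$ probe qubits in the uniform superposition over $z\in\{\pm1\}^{n\times B}$.
> 2. Controlled on $z$, run $\mathrm{Phase}(f^z,K)$ with $f^z_x=\sqrt{c_x/B}\,\sum_iz_{x,i}$.
> 3. Measure the probes in the Hadamard basis. For each $x$, output the number $M_x$ of probes in row $x$ found in the state $|-\rangle$.

**Proposition 2.2 (Poisson counter).** *Let $V=\sum_xc_xp_x$. Algorithm 2 uses $K$ reflections. Up to trace distance $O(\sqrt V/K+1/K^2)$, it restores $\psi$ and outputs independent variables $M_x\sim\mathrm{Poi}(c_xp_x^2)$.*

*Proof.* The variance $\sigma_z^2$ of $f^z$ satisfies $\mathbb E_z\sigma_z^2\le\sum_xp_x\mathbb E_z(f_x^z)^2=V$. The error vectors of Lemma 2.1 for distinct $z$ are orthogonal, so the total error has norm $O(\sqrt V/K+K^{-2})$.

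In the absence of this error, $\psi$ is restored and the probes acquire the phase $\prod_{x,j}e^{iz_{x,j}\theta_x}$, where $\theta_x=p_x\sqrt{c_x/B}$. They remain in a product state. The $M_x$ are therefore independent, with laws $\mathrm{Bin}(B,\sin^2\theta_x)$.

By Le Cam's inequality and $0\le\theta^2-\sin^2\theta\le\theta^4$, this law is within total variation distance $2B\theta_x^4=2c_x^2p_x^4/B$ of $\mathrm{Poi}(c_xp_x^2)$. These distances sum to $O(K^{-2})$. ∎

## 3 Sampling

### 3.1 Taking the square root of a Poisson rate

Fix a number $p\ge0$, and define a jump process $(N(t),S(t))$ as follows. It starts from $N(0)=0$ and $S(0)=G_0^2$, where $G_0$ is a standard Gaussian. At time $t$ it jumps at rate
$$p^2\,t/S(t). \tag{1}$$
Each jump adds $1$ to $N$ and adds the square of a fresh standard Gaussian to $S$.

This process is a Poisson analogue of the Bernoulli factory for square roots [Wäs99]. The squared Gaussians are suggested by the size-biased decomposition of the stable subordinator of index $1/2$ [AP98]. Our proof needs only a classical convolution identity for inverse Gaussian laws, which we rederive.

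**Lemma 3.1 (Square-root process).** *For $p,t>0$, we have $N(t)\sim\mathrm{Poi}(pt)$ and $\mathbb E[1/S(t)]=1/(pt)$.*

*Proof.* In the time variable $a=pt$, the jump rate is $a/S$. For $s>0$, put
$$\varphi_a(s)=(2\pi s)^{-1/2}e^{-s/2-a^2/(2s)},$$
so that $\varphi_0$ is the density of a squared Gaussian. Let $\theta\ge0$ and $b=\sqrt{1+2\theta}$. A standard Gaussian integral, and its derivative in $a>0$, give
$$\int_0^\infty\varphi_a(s)e^{-\theta s}ds=\frac{e^{-ab}}b,\qquad\int_0^\infty\frac as\,\varphi_a(s)e^{-\theta s}ds=e^{-ab}. \tag{2}$$
The Laplace transform of $\varphi_0$ is $1/b$. It follows that
$$\big(s\mapsto\tfrac as\varphi_a(s)\big)*\varphi_0=\varphi_a. \tag{3}$$

We claim that at time $a$,
$$\Pr[N=k,\ S\in ds]=\frac{a^k}{k!}\varphi_a(s)\,ds. \tag{4}$$
For $k=0$, the right side is the initial density times the probability $e^{-a^2/(2s)}$ of making no jump.

Suppose (4) holds for $k-1$ at all times. By (3), the density of making the $k$th jump at time $a'$ and landing at $s$ is $\frac{(a')^{k-1}}{(k-1)!}\varphi_{a'}(s)$. The process then stays there until time $a$ with probability $e^{-(a^2-a'^2)/(2s)}$. This factor turns $\varphi_{a'}(s)$ into $\varphi_a(s)$, and integrating over $a'\in(0,a)$ proves (4).

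Both assertions follow from (4) and (2) at $\theta=0$. ∎

### 3.2 General algorithm for nondestructive sampling

We run one square-root process for each symbol, up to time $16m$.

> **Algorithm 3: $\mathrm{Sample}(m,T)$.**
> 1. Set $J=\lceil2\log_2T\rceil$. For each $x$, set $N_x=0$ and let $S_x$ be an independent squared Gaussian.
> 2. For $j=J,J-1,\dots,1$, with $t_j=16m\,2^{-j}$ and $K_j=\lceil T2^{-j/4}\rceil$:
>    - (a) For each $x$, set $S_x^0=S_x$ and $c_x=3t_j^2/(2S_x^0)$.
>    - (b) Set $\tilde c_x=c_x$ if $c_x\le K_j^4$, and $\tilde c_x=0$ otherwise.
>    - (c) Obtain $(M_x)_x$ from $\mathrm{Count}(\tilde c,K_j)$.
>    - (d) For each $x$, repeat $M_x$ times: with probability $S_x^0/S_x$, increment $N_x$ and add a fresh squared Gaussian to $S_x$.
> 3. List $N_x$ copies of each $x$ in uniformly random order. Output the first $m$ entries, padding arbitrarily if the list is too short.

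**Theorem 3.2 (Nondestructive sampler).** *For $m\ge1$ and $T\ge2$, Algorithm 3 uses $O(T)$ reflections and draws $m$ samples with error*
$$O\Big(\sqrt{m\,W_p(T)}\Big)+e^{-12m}.$$
*In particular, if $p$ has at most $k$ nonzero entries, then $O\big(\sqrt{k(m+\log(1/\eta))}/\eta\big)$ reflections suffice for error $\eta$.*

*Proof.* The number of reflections is $\sum_jK_j=O(T)$. Write $W=W_p(T)$ and note that $W\ge T^{-2}$. We may assume $mW\le1$.

*The ideal rounds.* Take independent square-root processes with parameters $p_x$. We write $t=t_j$ and $K=K_j$, and consider the interval $(t,2t]$.

Since $S_x$ only increases, the rate (1) at time $\tau$ is at most $p_x^2\tau/S_x^0$. We can therefore simulate the process by thinning: generate candidate jumps at this larger rate, and accept each with probability $S_x^0/S_x$. The number of candidates is Poisson with mean
$$\int_t^{2t}\frac{p_x^2\tau}{S_x^0}\,d\tau=c_xp_x^2.$$
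Their positions in the interval do not affect acceptance. Hence round $j$, run with an exact counter and without truncation, advances all the processes exactly from time $t$ to time $2t$.

By Lemma 3.1, the ideal final counts are independent $\mathrm{Poi}(16mp_x)$ variables. Given their total, the shuffled list consists of independent samples of $p$. The total is less than $m$ with probability at most $e^{-16m}(16e)^m\le e^{-12m}$.

*The error of one round.* Suppose the input to round $j$ is ideal. Symbols with $p_x=0$ contribute nothing below. For the others, Lemma 3.1 and the bound $S_x\ge G_0^2$ give
$$\mathbb E\,c_x=\frac{3t}{2p_x},\qquad\Pr[c_x>u]\le\Pr\Big[G_0^2<\frac{3t^2}{2u}\Big]\le\frac t{\sqrt u}. \tag{5}$$

Truncation affects $x$ only if $c_x>K^4$ and there is at least one candidate. By Markov's inequality, this has probability at most
$$\min\{p_x^2,\,K^{-4}\}\,\mathbb Ec_x\le\tfrac32\,t\min\{p_x,K^{-2}\}.$$

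Integrating the tail bound in (5) up to $K^4$ gives $\mathbb E\tilde c_x\le2tK^2$. Together with $\mathbb E\tilde c_x\le3t/(2p_x)$, this shows that
$$\mathbb E[\tilde c_xp_x]/K^2\le2t\min\{p_x,K^{-2}\}.$$
By Proposition 2.2 and Jensen's inequality, the actual round differs from the ideal round by trace distance
$$O\Big(tW_p(K)+\sqrt{tW_p(K)}+K^{-2}\Big). \tag{6}$$

*Summing the errors.* Step 1 agrees with the ideal processes at time $t_J$ unless one of them has already jumped. This has probability at most $t_J\le16m/T^2\le16mW$.

Channels do not increase trace distance. By the triangle inequality, it therefore suffices to add the errors (6), each evaluated on the ideal input. Since $W_p(K_j)\le2^{j/2}W$, we have $t_jW_p(K_j)\le16\cdot2^{-j/2}mW$. Also $\sum_{j\le J}K_j^{-2}=O(1/T)=O(\sqrt W)$. The total is $O(\sqrt{mW})$.

For the last assertion, use $W\le k/T^2$, draw $m+\lceil\ln(2/\eta)\rceil$ samples, and discard the surplus. ∎

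## 4 Lower bounds

After deferring measurements, an algorithm with $T$ reflections starts from $\psi\otimes|0\rangle\in\mathcal H\otimes\mathcal W$. It alternates fixed unitaries $U_0,\dots,U_T$ with the query $I-2|\psi\rangle\langle\psi|\otimes Q$, where $Q$ projects onto a control qubit being $1$. Queries on other registers reduce to this form by swaps. We denote the final state by $\Phi(\psi)$.

For a linear map $L:\mathcal H\to\mathcal H\otimes\mathcal W$, let
$$F_L(\psi)=(\langle\psi|\otimes I)L\psi\in\mathcal W.$$
For a random vector $Y$, we write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. The next lemma is a hybrid argument in the style of [BBBV97], in which the comparison run is linear in $\psi$.

**Lemma 4.1 (Linearization).** *Let $\psi$ be a random unit vector. Suppose that $\|F_L(\psi)-\mathbb EF_L(\psi)\|_{\rm rms}\le\kappa$ for every $L$ with $\|L\psi\|_{\rm rms}=1$ and $\|L\|\le2T+1$. Then there is a fixed vector $y$, of norm at most $1$, such that*
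$$\|(\langle\psi|\otimes I)\Phi(\psi)-y\|_{\rm rms}\le(2T+1)\kappa.$$

*Proof.* Define deterministic linear maps and vectors by
$$L_0\phi=U_0(\phi\otimes|0\rangle),\qquad y_j=\mathbb EF_{L_j}(\psi),\qquad L_{j+1}\phi=U_{j+1}(L_j\phi-2\phi\otimes Qy_j).$$
Expanding the square gives
$$\mathbb E\|L_{j+1}\psi\|^2=\mathbb E\|L_j\psi\|^2-4\langle y_j,Qy_j\rangle+4\|Qy_j\|^2=\mathbb E\|L_j\psi\|^2.$$
By induction, $\|L_j\psi\|_{\rm rms}=1$, $\|y_j\|\le1$ and $\|L_j\|\le2j+1$.

A true query followed by $U_{j+1}$ maps $L_j\psi$ to $U_{j+1}(L_j\psi-2\psi\otimes QF_{L_j}(\psi))$. This is within rms distance $2\kappa$ of $L_{j+1}\psi$. By unitarity, $\|\Phi(\psi)-L_T\psi\|_{\rm rms}\le2T\kappa$. Take $y=y_T$ and apply the hypothesis once more. ∎

Let $W_p^-(T)$ be the sum defining $W_p(T)$, restricted to the symbols with $p_x\le1/2$. At most one term is omitted. If $\max_xp_x\le1-T^{-2}$, then $W_p^-(T)\ge T^{-2}$, and so $W_p(T)\le2W_p^-(T)$.

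Define the neighborhood
$$\mathcal B_m(p)=\Big\{q:\ q_x\le2p_x\text{ for all }x,\ \ \sum_{x:\,p_x>0}\frac{(q_x-p_x)^2}{p_x}\le\frac1{4m}\Big\}.$$
Every $q\in\mathcal B_m(p)$ satisfies $W_q\le2W_p$, so the bound of Theorem 3.2 holds uniformly on this set.

**Theorem 4.2 (Local lower bound).** *Let $p$ be a distribution on $[n]$, and let $m,T\ge1$. Take $\Omega=[n]\times[D]\times[D]$ with $D\ge10^8T^4$, and let $X$ be the first coordinate. Suppose that an algorithm with $T$ reflections draws $m$ samples of $X$ with error $1/100$, from every qsample on $\Omega$ under which the law of $X$ lies in $\mathcal B_m(p)$. Then*
$$m\,W_p^-(200T)<1.$$
*In particular, $m=O(1/W_p^-(T))$. For uniform $p$ and $n\ge2$, we have $T>\sqrt{mn}/200$.*

*Proof.* Suppose that $mW^-\ge1$, where $W^-=W_p^-(200T)$. We ignore symbols of probability zero.

*The hard instances.* Set
$$\epsilon_x^2=\frac{p_x\min\{p_x,(200T)^{-2}\}}{4mW^-}\quad\text{if }p_x\le\tfrac12,$$
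and $\epsilon_x=0$ otherwise. Then
$$\epsilon_x\le\frac{p_x}2,\qquad\epsilon_x^2\le\frac{p_x}{(400T)^2},\qquad\sum_x\frac{\epsilon_x^2}{p_x}=\frac1{4m}. \tag{7}$$
For independent uniform signs $z_x$, let
$$q^z_x=p_x(1+r_x),\qquad r_x=\frac{z_x\epsilon_x}{p_x}-\sum_{x'}z_{x'}\epsilon_{x'}.$$
Since $|r_x|\le1$ and $\sum_xp_xr_x=0$, this is a distribution. Moreover,
$$\chi^2:=\sum_xp_xr_x^2=\frac1{4m}-\Big(\sum_xz_x\epsilon_x\Big)^2.$$
Thus $q^z\in\mathcal B_m(p)$. Only symbols with $p_x\le1/2$ have $\epsilon_x\ne0$, so $\sum_x\epsilon_x^2\le1/(8m)$ and $\mathbb E\chi^2\ge1/(8m)$.

Independently, choose a uniformly random function $h:[n]\times[D]\to[D]$. The input is the qsample
$$\psi=\sum_x\sqrt{q_x^z}\,g_x,\qquad g_x=D^{-1/2}\sum_i|x,i,h(x,i)\rangle.$$
We verify the hypothesis of Lemma 4.1. Fix $L$ as in that lemma, and put $\Lambda=2T+1$.

*Dependence on $h$.* Fix $z$. Write $\psi=\sum_a\gamma_ae_a$, where $a=(x,i)$, $e_a=|a,h(a)\rangle$ and $\gamma_a^2\le1/D$. The vector $\psi_{-a}=\psi-\gamma_ae_a$ is independent of $h(a)$, and
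$$F_L(\psi)-F_L(\psi_{-a})=\gamma_a(\langle e_a|\otimes I)L\psi+\gamma_a(\langle\psi_{-a}|\otimes I)Le_a.$$
The squared norms of the first terms sum to at most $\Lambda^2/D$, because the $e_a$ are orthonormal. For the second terms, note that
$$\mathbb E|\psi_{-a}\rangle\langle\psi_{-a}|\preceq\mathbb E\sum_{b\ne a}|e_b\rangle\langle e_b|\preceq I/D.$$
By independence, their expected squared norms also sum to at most $\Lambda^2/D$. The Efron–Stein inequality, applied to each coordinate, gives
$$\mathbb E_h\|F_L-\mathbb E_hF_L\|^2\le4\Lambda^2/D. \tag{8}$$

*Dependence on $z$.* The $g_x$ are independent, and their means are orthogonal vectors of squared norm $1/D$. Hence $\mathbb E_h|\psi\rangle\langle\psi|$ differs from $\sum_xq^z_x\,\mathbb E|g_x\rangle\langle g_x|$ by at most $2/D$ in trace norm.

Both $F_L(\psi)$ and $\|L\psi\|^2$ are linear in $|\psi\rangle\langle\psi|$. Setting $b_x=\mathbb EF_L(g_x)$ and using $\mathbb Eq^z=p$, we obtain
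$$\Big\|\mathbb E_hF_L-\sum_xq^z_xb_x\Big\|\le\frac{2\Lambda}D,\qquad\sum_xp_x\|b_x\|^2\le\sum_xp_x\mathbb E\|Lg_x\|^2\le1+\frac{2\Lambda^2}D\le2. \tag{9}$$
Let $\bar b=\sum_xp_xb_x$. Then $\sum_xq^z_xb_x-\bar b=\sum_xz_x\epsilon_x(b_x-\bar b)$. By (7) and (9), its mean squared norm is
$$\sum_x\epsilon_x^2\|b_x-\bar b\|^2\le\frac2{(400T)^2}.$$
Combining this with (8) and (9) yields
$$\|F_L-\mathbb EF_L\|_{\rm rms}\le\|F_L-\bar b\|_{\rm rms}\le\frac{2\Lambda}{\sqrt D}+\frac{2\Lambda}D+\frac{\sqrt2}{400T}\le\frac1{200T}.$$

*The contradiction.* By Lemma 4.1, the vector $v=(\langle\psi|\otimes I)\Phi(\psi)$ is within rms distance $0.015$ of a fixed vector $y$. Measuring the output register of $v$ and of $y$ gives subprobability distributions $\nu_\psi$ and $\nu$ with $\|\nu_\psi-\nu\|_1\le2\|v-y\|$.

The measure $\nu_\psi$ records the output jointly with the event that the state register passes a test for $\psi$. Correctness therefore implies $\|\nu_\psi-(q^z)^{\otimes m}\|_1\le0.02$. Thus $\mathbb E\|(q^z)^{\otimes m}-\nu\|_1\le0.05$. As $z$ and $-z$ have the same law,
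$$\mathbb E\,d_{\rm TV}\big((q^z)^{\otimes m},(q^{-z})^{\otimes m}\big)\le0.05.$$

On the other hand,
$$\sum_x\sqrt{q_x^zq_x^{-z}}=\sum_xp_x\sqrt{1-r_x^2}\le1-\chi^2/2.$$
The total variation distance is then at least $1-e^{-m\chi^2/2}$. By concavity on $[0,1/(4m)]$, this is at least $4m\chi^2(1-e^{-1/8})$. Its expectation is at least $(1-e^{-1/8})/2>0.058$, a contradiction.

The final assertions follow from $W_p^-(200T)\ge W_p^-(T)/200^2$ and, for uniform $p$, from $W_p^-(200T)=\min\{1,n/(200T)^2\}$. ∎

The coin flip of [CH23] is exact. We next show that exactness rules out more than a constant-factor saving.

**Proposition 4.3 (Exact sampling).** *Suppose that, for every $\psi=\cos\theta|0\rangle+\sin\theta|1\rangle$, an algorithm outputs $m$ exactly independent $\mathrm{Bernoulli}(\sin^2\theta)$ bits. Then it almost surely uses at least $(m-1)/2$ reflections, even if it may destroy $\psi$.*

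*Proof.* Fix a string with $k$ ones. The probability of halting with this string after at most $T$ reflections is a trigonometric polynomial in $\theta$ of degree at most $4T+2$. It lies between $0$ and $\sin^{2k}\theta\cos^{2(m-k)}\theta$. It therefore has at least $4m$ zeros in $[0,2\pi)$, counted with multiplicity. Unless it vanishes identically, $4m\le2(4T+2)$. ∎

## 5 Applications

Consider any classical procedure that reads $m$ samples of $p$. By Theorems 3.2 and A.2, we can reproduce its output law nondestructively with $O(\sqrt{mn})$ reflections at constant error. Error $\eta$ costs $\sqrt{mn}\,\mathrm{polylog}(mn/\eta)$ expected reflections.

**Unbiased amplitude estimation.** Take $n=2$, and output the frequency of one outcome among $t^2$ samples. The estimate lies in $[0,1]$. It has bias at most $\eta$ and variance at most $p(1-p)/t^2+\eta$, at expected cost $t\,\mathrm{polylog}(t/\eta)$. This recovers the guarantee of [CH23] up to logarithms. The estimate also satisfies every binomial tail bound up to an additive $\eta$.

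**Learning a distribution.** The empirical distribution of $m$ samples has expected squared Hellinger error $O(n/m)$. We can thus learn $p$ to Hellinger or total variation distance $\varepsilon$ with $O(n/\varepsilon)$ reflections. This removes the logarithmic factors from the bound of [vA21], and it needs no preparation circuit. Here $n$ may be a bound on the size of an unknown support.

**A converse to sample-to-query lifting.** A circuit preparing $\psi$ implements the reflection with one forward and one inverse call. Any task solvable from $m$ classical samples is therefore solvable with $O(\min\{m,\sqrt{mn}\})$ calls, with an arbitrarily small constant loss in success probability. In the other direction, a decision problem solvable with $q$ calls is solvable with $O(q^2)$ samples [WZ23, TWZ25]. On a bounded alphabet, the query complexity of every decision problem is thus the square root of its sample complexity, up to constants. Belovs [Bel19] proved this for distinguishing two distributions, on any alphabet.

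**Gibbs energies.** Let $H:\Omega\to\{0,\dots,n\}$, and let $\pi$ be the stationary distribution of a reversible chain with spectral gap $\delta$. A sufficiently accurate reflection costs $\widetilde O(1/\sqrt\delta)$ walk steps [MNRS11]. One qsample therefore yields $m$ independent energies in $\widetilde O(\sqrt{mn/\delta})$ steps and remains available for further annealing.

If $H$ is sub-Gaussian with parameter $w\ge1$, all but $O(T^{-2})$ of the mass lies on $O(w\sqrt{\log T})$ values. Then $W_p(T)=O(w\sqrt{\log T}/T^2)$, and the cost falls to $\widetilde O(\sqrt{mw/\delta})$.

## Appendix A: High-precision sampling

We use three known primitives. In each, $\Pi$ is a projector, $r=\|\Pi\psi\|^2$ and $\gamma\in(0,1/2)$. The cost counts reflections through $\psi$ and through $\Pi$.

1. **Nondestructive amplitude estimation** ([HW20]; [CH23, Appendix B]). For $k\ge1$, one can restore $\psi$ and obtain $\tilde r\ge0$ with $|\tilde r-r|\le\sqrt r/k+1/k^2$, except with probability $\gamma$. The cost is $O(k\log(1/\gamma))$.
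2. **Uniform amplification** ([GSLW19, Theorem 30]). Given $u\in(0,1]$ with $r\le u$, one can implement a unitary $A$ such that $(\Pi\otimes\langle0|)A(\psi\otimes|0\rangle)$ is within $\gamma$ of $\Pi\psi/(2\sqrt u)$. The cost is $O(u^{-1/2}\log(1/(u\gamma)))$.
3. **Amplitude-to-phase conversion** ([GAW19, Theorem 14]). One can map $\psi\otimes|0\rangle$ to within $\gamma$ of $e^{ir}\psi\otimes|0\rangle$ at cost $O(\log(1/\gamma))$.

**Lemma A.1 (High-precision counter).** *Let $V=\sum_xc_xp_x$ and $c_*=1+\max_xc_x$. The task of Proposition 2.2 can be performed with error $\gamma$. The number of reflections is $\widetilde O(\sqrt V+c_*^{1/4})$ except with probability $\gamma$, and it is always $\widetilde O(\sqrt{c_*})$. The hidden factors are polylogarithmic in $nc_*/\gamma$.*

*Proof.* Partition the symbols into the classes
$$I_0=\{x:c_x\le1\},\qquad I_b=\{x:4^{b-1}<c_x\le4^b\}\quad(b\ge1).$$
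There are $O(\log(2c_*))$ nonempty classes. We run Algorithm 2 on each separately, with a new implementation of its second step. All precision parameters below, and $1/B$, are taken to be sufficiently small inverse polynomials in $nc_*/\gamma$.

Fix a class $I_b$. Let $\Pi=\sum_{x\in I_b}\Pi_x$ and $r=\|\Pi\psi\|^2$. By Hoeffding's inequality, there is $F=\widetilde O(2^b)$, with $F\ge1$, such that $\max_{x\in I_b}|f_x^z|\le F$ for all but a negligible fraction of $z$. We clip $f^z$ to this range. The phase to be applied is $\mu_z=\sum_{x\in I_b}p_xf_x^z$.

Run the first primitive with $k=\sqrt F$, and set $u=\min\{1,2\tilde r+3/F\}$. We always have $u\ge1/F$. On success, $|\tilde r-r|\le r/2+3/(2F)$, and so $r\le u\le3r+6/F$.

Let $A$ be given by the second primitive. The observable $\sum_{x\in I_b}(f_x^z/F)\,\Pi_x\otimes|0\rangle\langle0|$ has norm at most $1$. Up to negligible error, its expectation in $A(\psi\otimes|0\rangle)$ is $\mu_z/(4Fu)$.

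Let $P=\lceil8Fu\rceil$. Following $A$ by a controlled rotation thus gives a circuit that accepts with probability $1/2+\mu_z/P$, up to negligible error. Apply the third primitive $P$ times, using the acceptance projector conjugated by this circuit. The result is the phase $e^{i\mu_z}$ times a phase independent of $z$.

The cost for the class is $\widetilde O(\sqrt F+P/\sqrt u)=\widetilde O(F\sqrt u)$. This is always $\widetilde O(F)$, and on success it is $\widetilde O(F\sqrt r+\sqrt F)$. The lemma follows from $4^br\le4V+1$ and $4^b\le4c_*$. ∎

**Theorem A.2 (High-precision sampler).** *For $\eta\in(0,1/2)$, one can draw $m$ samples with error $\eta$ using $\sqrt{mn}\,\mathrm{polylog}(mn/\eta)$ reflections in expectation.*

*Proof.* Increase $m$ by $O(\log(1/\eta))$ so that $e^{-12m}\le\eta/4$. Run Algorithm 3 with three changes, for a parameter $\gamma$ fixed below:

- Take the smallest $J$ with $t_J\le\gamma$.
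- Replace truncation by aborting whenever some $c_x$ exceeds $(64mn/\eta)^2$.
- Use the counter of Lemma A.1 with error $\gamma$.

By (5), the ideal process aborts with probability at most $\sum_jnt_j\eta/(64mn)\le\eta/4$. The total error is therefore at most $\eta/2+(J+1)\gamma$.

In an ideal round starting at time $t$, (5) gives $\mathbb E\sqrt V\le\sqrt{3nt/2}$. It also gives $\Pr[\max_xc_x^{1/4}>y]\le nt/y^2$, whence $\mathbb E\max_xc_x^{1/4}\le2\sqrt{nt}$. Summing the cost bounds of Lemma A.1 over the rounds gives $\widetilde O(\sqrt{mn})$ in expectation.

The actual exposures have a law within total variation distance $O(J\gamma)$ of the ideal one. The probability that some counter exceeds its cost bound is also $O(J\gamma)$. Because of the abort rule, every run costs $\widetilde O(mn/\eta)$. Taking $\gamma$ to be a sufficiently small inverse polynomial in $mn/\eta$ makes these discrepancies contribute $O(1)$ to the expected cost, and brings the total error below $\eta$. ∎
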